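# Compressed Data Separation at Linear Sparsity under Worst-Case Perturbations: Randomly Placed Coefficients in Incoherent Tight Frames

Claude

*Autonomous unpublished manuscript*

**Abstract**—Coherence-based perturbation bounds for compressed data separation in $\mathbb R^n$ stop at sparsity of order $\sqrt n$. This paper reaches sparsity proportional to $n$ for randomly placed coefficients. We consider two unit-norm tight frames of bounded redundancy whose union has coherence $O(n^{-1/2})$, such as spikes and cosines. The components are synthesized from $s\le cn$ coefficients with arbitrary fixed values and random positions, and the measurement matrix has the $D$-restricted isometry property of order $O(s)$. We construct a decoder that solves $O(\log n)$ convex programs. With high probability its error is at most $C\varepsilon$, simultaneously for all data errors whose norm is at most a given $\varepsilon$. These include unknown perturbations of the matrix and of both frames, chosen with full knowledge of the signal. If the coefficient values may also be chosen after the support, we obtain a constant factor by exhaustive search and a factor $O(\log^2 n)$ by convex programming. In contrast, for each $0<q\le1$ there are orthonormal bases in the same class for which the $\ell_q$-split program amplifies the data error by a factor of order at least $n^{1/4}$.

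**Index Terms**—Compressed data separation, perturbation, tight frame, random support, square-root bottleneck.

## 1 Introduction

Compressed sensing recovers a sparse signal from few linear measurements, with an error proportional to the error in the data [1], [2]. The theory extends to signals that are sparse in a redundant frame [3]. Many signals, however, are sums of components of different types, each sparse in its own frame [4], [5]. In compressed data separation one observes

$$y=A(f_1+f_2)+z,\qquad A\in\mathbb R^{m\times n},$$

and asks for both $f_1$ and $f_2$, knowing that $f_j$ is sparse in a tight frame $D_j\in\mathbb R^{n\times d_j}$.

Lin, Li and Shen [6] proved that $\ell_1$-split analysis solves this problem stably. Building on [7], [8], Zhang, Wang, Wang, Huang and Wang [9] allowed perturbations

$$\tilde A=A+E,\qquad \tilde D_1=D_1+E_1,\qquad \tilde D_2=D_2+E_2,$$

and bounded the error of $\ell_q$-split analysis for $0<q\le 1$. The restricted isometry theorems in [6] and [9] concern the range $\mu s\lesssim1$, where $s$ is the total sparsity and $\mu$ is the coherence between the frames. For two orthonormal bases this means $s\lesssim\sqrt n$. A theorem for all supports cannot do better in general, because a Dirac comb consists of $\sqrt n$ spikes and also of $\sqrt n$ sinusoids.

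Random supports avoid this obstruction. Exact recovery at nearly linear sparsity was proved in [10], [11], [12], and Gaussian noise was treated in [13]. Using a method of Bourgain and Tzafriri [14], Tropp [15] showed that $cn$ random spikes and sines are well conditioned. Exact recovery at linear sparsity is known for randomly rotated bases [16] and for randomly subsampled flat unitary matrices [17]. See also [18] on phase transitions for structured matrices.

These results do not answer the perturbation question of [9] for a fixed pair of frames. A perturbation creates an error that depends on the signal, so a worst-case bound is needed. The standard dual-certificate argument gives only $C\sqrt s\,\varepsilon$ for a data error of norm $\varepsilon$; see [19, Theorem 12.22] and the discussion in [20]. With such a bound, a relative perturbation of size $s^{-1/2}$ already makes the guarantee vacuous. For random measurement rows the loss can be reduced to logarithmic factors [21]. In related low-rank problems, dimensional losses of convex programs are known to be real [22].

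We show that there need be no loss at all, even at linear sparsity, provided that one changes the decoder. Write $D=[D_1|D_2]$ and $d=d_1+d_2$. We use the following set-up.

- The decoder knows the nominal matrices $A,D_1,D_2$, the sparsity bound $s$, and an error level $\varepsilon$.
- The true components are $f_j=\tilde D_jx_j$, where $x=(x_1,x_2)\in\mathbb R^d$ is $s$-sparse.
- The data are $y=\tilde A(f_1+f_2)+z$. The quantities $E,E_1,E_2,z$ are unknown and may depend on $x$.

This differs from [9] in two respects. Our sparsity model is the synthesis model, which agrees with the analysis model for orthonormal bases. Also, our hypotheses concern the frames held by the decoder, and they require small coherence within each frame as well as between the two.

For frames of bounded redundancy and coherence $O(n^{-1/2})$, the contributions are as follows.

- For any fixed list of at most $cn$ coefficients placed at random, $O(\log n)$ convex programs recover the components with constant error amplification.
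- Almost all supports of size at most $cn$ belong to one family in which the union of *any* two members is well conditioned. This gives bounds for all coefficient vectors on these supports.
- For suitable bases in this class, the $\ell_q$-split program has polynomially large amplification.

Section 2 states the results, Section 3 gives the algorithm, and Section 4 concludes. The three theorems are proved in Appendices A, B and C.

## 2 Main Result

### 2.1 Reconstruction error for randomly placed coefficients

**Definition 2.1** ($D$-RIP [3]). *The matrix $A$ has the $D$-RIP of order $k$ with constant $\delta$ if*
$$(1-\delta)\|Dv\|_2^2\le\|ADv\|_2^2\le(1+\delta)\|Dv\|_2^2$$
*for every $k$-sparse $v\in\mathbb R^d$.*

**Definition 2.2** (Random placement). *A random placement of $x^0\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ is obtained by applying independent, uniformly random permutations to its two blocks.*

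Fix $K\ge2$. We use two hypotheses.

**(H1)** The columns of $D$ have unit norm, $D_jD_j^*=(d_j/n)I$, and $d\le Kn$. Distinct columns of $D$ have inner product at most $K/\sqrt d$ in absolute value.

**(H2)** $A$ has the $D$-RIP of order $Ms$ with constant $1/2$, where $M=\lceil48K\rceil^2$.

Hypothesis (H1) covers the identity paired with a DCT, Hartley or Walsh basis. It also covers redundant frames formed from boundedly many mutually unbiased bases. Hypothesis (H2) holds for $A=I$, and with high probability for a normalized Gaussian matrix with $m=O(s\log(ed/s))$ rows [3].

**Theorem 2.1.** *There are $c,C>0$, depending only on $K$, with the following property. Assume (H1) and $1\le s\le cn$. Let $x$ be a random placement of any fixed $s$-sparse vector. With probability at least $1-1/d$, simultaneously for all $A$ satisfying (H2), all $\varepsilon\ge0$ and all $y$ with $\|y-ADx\|_2\le\varepsilon$, Algorithm 1 returns $\hat x$ with*

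$$\|\hat x-x\|_2\le C\varepsilon .$$

*The algorithm solves $O(\log n)$ convex programs of size polynomial in $m$ and $n$.*

*Proof.* See Appendix A. □

**Corollary 2.1.** *On the event of Theorem 2.1, let $A$ satisfy (H2). For arbitrary $E,E_1,E_2,z$, let $f_j=\tilde D_jx_j$ and $y=\tilde A(f_1+f_2)+z$. If*

$$\varepsilon\ge\|z\|_2+\|E\|_{op}\|f_1+f_2\|_2+\|A\|_{op}\sum_{j=1}^2\|E_j\|_{op}\|x_j\|_2 ,$$

*then $\hat f_j=D_j\hat x_j$ satisfies $\|\hat f_j-f_j\|_2\le(\sqrt K\,C+\sqrt2)\,\varepsilon$ for $j=1,2$.*

*Proof.* The vector $y-ADx=z+E(f_1+f_2)+A(E_1x_1+E_2x_2)$ has norm at most $\varepsilon$. Now use $\hat f_j-f_j=D_j(\hat x_j-x_j)-E_jx_j$, together with $\|D_j\|_{op}\le\sqrt K$ and $\|A\|_{op}\ge1/\sqrt2$. □

**Remark 2.1.** No assumption is made on the signs, the dynamic range or the smallest size of the coefficients. Up to the constant, the error equals the worst-case error of least squares on the true support. The linear order of the sparsity is optimal, since more than $n$ atoms are linearly dependent.

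**Remark 2.2.** For a normalized Gaussian matrix with $m$ proportional to $n$, one has $\|A\|_{op}=O(1)$. Corollary 2.1 is then linear in all perturbation levels, with no factor that grows with the dimension.

### 2.2 Coefficients chosen after the support

Put $G=D^*D$, $H=G-I$ and $\Lambda_r=r\log(ed/r)$.

**Definition 2.3** (Regular set). *A set $T\subset\{1,\dots,d\}$ is regular if*

$$\#(T\cap J)\le 8\,\frac{\#T}{n}\,\#J+7\Lambda_r$$

*for every integer $1\le r\le d$ and every set $J=\{i:|(Hu)_i|>\tau\}$ with $\tau\ge0$, $u\in\mathbb Z^d$ and $\|u\|_1\le r$.*

**Theorem 2.2.** *Assume (H1), (H2) and $1\le s\le cn$, where $c=c(K)>0$ is small enough. Let $\mathcal F$ be the family of regular sets of size at most $s$. The support of a randomly placed $s$-sparse vector belongs to $\mathcal F$ with probability at least $1-1/d$. For every $x$ supported in a member of $\mathcal F$ and every $y$ with $\|y-ADx\|_2\le\varepsilon$, the following hold.*

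1. *For all $S,S'\in\mathcal F$, the Gram matrix of the columns indexed by $S\cup S'$ has spectrum in $[1/2,3/2]$. Hence every $\hat x$ that is supported in a member of $\mathcal F$ and satisfies $\|y-AD\hat x\|_2\le\varepsilon$ obeys $\|\hat x-x\|_2\le4\varepsilon$.*
2. *A variant of Algorithm 1, using $O(\log n)$ convex programs, returns $\hat x$ with*
$$\|\hat x-x\|_2\le C(K)\left(1+\sqrt{s/d}\,\log^2d\right)\varepsilon .$$

*Proof.* See Appendix B. □

**Remark 2.3.** The theorem of [15] concerns spikes and frequencies chosen independently. In part 1, the set $S'$ may be chosen after seeing $S$, which is what worst-case stability requires. Part 1 gives only an exhaustive-search decoder.

### 2.3 Instability of the $\ell_q$-split program

For two orthonormal bases and $A=I$, the program of [9], written in coefficients, is

$$\min_{w}\|w\|_q^q\quad\text{s.t.}\quad\|Dw-y\|_2\le\varepsilon. \tag{2.1}$$

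**Theorem 2.3.** *There is an absolute constant $c'>0$ with the following property. Let $0<q\le1$, let $n$ be a power of $4$, and let $s$ be an integer with $1600q^{-2}\sqrt n\le s\le c'n$. There are orthonormal bases satisfying (H1) with $K=8$, and a vector $z\ne0$, such that the following holds. Let $x$ be a random placement of a vector with exactly $s$ nonzero entries, each $\pm1$. Put $y=Dx+z$ and $\varepsilon=\|z\|_2$. With probability at least $1-1/d$, every global minimizer $\hat x$ of (2.1) satisfies*

$$\|\hat x-x\|_2\ge\frac q{320}\left(\frac{s}{\sqrt n}\right)^{1/2}\varepsilon .$$

*Proof.* See Appendix C. □

Thus, for fixed $q$, a coherence hypothesis gives constant amplification for (2.1) only when $s\lesssim\sqrt n$, even for random supports. Theorem 2.1 applies to these same instances.

## 3 Reconstruction algorithm

### 3.1 Three convex sets

Put $\sigma=s/d$ and $\bar\varepsilon=\varepsilon/\sqrt d$. We use the averaged pairing and norms

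$$(v,w)=\frac1d\sum_iv_iw_i,\qquad |v|_p=\Big(\frac1d\sum_i|v_i|^p\Big)^{1/p},\qquad |v|_\infty=\max_i|v_i| ,$$

and the parameters

$$\kappa=\frac1{2K+2},\qquad\gamma=\frac\kappa{200},\qquad C_0=\frac{96\sqrt K}{\gamma},\qquad\zeta=12\sqrt{K\sigma}\,\bar\varepsilon .$$

*Near-minimizers.* Let $v^0$ minimize $|v|_1$ subject to $\|ADv-y\|_2\le\varepsilon$, and set

$$\mathcal K=\{v:\ \|ADv-y\|_2\le\varepsilon,\ |v|_1\le|v^0|_1+\zeta\}.$$

For $v\in\mathcal K$, the error $v-x$ will have small $\ell_1$ norm and be nearly annihilated by $D$. Its $\ell_2$ norm can still be large, as for the difference between the two representations of a Dirac comb.

*Trimming weights.* If such an error avoids the true support, it makes the support of $v$ ill conditioned. It can then be reduced using weights from

$$\mathcal P=\Big\{P=\operatorname{diag}(p):\ p\in[0,1]^d,\ \ P\preceq(K+\tfrac12)\big((K+1)I-G\big)^{-1}\Big\}.$$

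Spectrally constrained weights are a familiar device in robust statistics [23].

*Probes.* At linear sparsity the error need not avoid the support. A random set of positive density contains small structured sets whose transforms are concentrated. Large errors on such a set must be balanced by many much smaller false entries of $v$. We detect these through the peaks they create under $H$, because small true coefficients in random positions create no such peaks.

Let $L=\lceil\log_2d\rceil$. Let $\mathcal T$ be the symmetric polytope of families $t=(t_1,\dots,t_L)$ of vectors in $\mathbb R^d$ with

$$|t_l|_\infty\le2^{l+1},\qquad\sum_l2^l|t_l|_1\le8,\qquad|Ht_l|_\infty\le B\min\{2^l\sigma^{1/4},\,l\}. \tag{3.1}$$

The constant $B=B(K)$ is fixed in Lemma A.3. Write $\bar t=\sum_lt_l$ and $t_{>j}=\sum_{l>j}t_l$.

Let $\psi$ be the odd function that equals $2a-1$ for $a\in[1/2,1]$, equals $2-a$ for $a\in[1,2]$, and vanishes elsewhere on $[0,\infty)$. Put $\psi_k(a)=2^k\psi(2^{-k}a)$, applied to vectors entrywise. Let $\Pi$ subtract from each of the two blocks of a vector its mean. Define the linear functional

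$$\mathcal L_v(t)=\sum_{k\ge0}\big(t_{>4k},\,H\Pi\psi_k(v)\big). \tag{3.2}$$

Although $\mathcal L_v$ is computed from $v$ alone, it will approximate $-(\bar t,v-x)$ uniformly on $\mathcal T$.

### 3.2 The iteration

**Algorithm 1** (Probe and trim)

1. Set $v=v^0$. If $\varepsilon=0$, return $v$. Otherwise let $\Delta$ be the least integer power of $2$ with $\Delta\ge4\zeta\sqrt d$.
2. **While** $\Delta\ge C_0\bar\varepsilon$, perform (a)–(d) $\lceil48/\gamma^2\rceil$ times and then halve $\Delta$.
   - (a) Find $t\in\mathcal T$ maximizing $\mathcal L_{v/\Delta}(t)$.
   - (b) If the maximum exceeds $2\gamma$, replace $v$ by $v+(\gamma\Delta/64)\bar t$.
   - (c) Otherwise find $P\in\mathcal P$ minimizing $(v,(I-P)v)$, and replace $v$ by $v-\kappa(I-P)v$.
   - (d) Replace $v$ by its Euclidean projection onto $\mathcal K$.
3. Return $\hat x=v$.

Step (a) is a linear program and (c) is a semidefinite program. The initialization and (d) are second-order cone programs. As usual, we treat these programs as solved exactly. The constants are not optimized, and we make no claim about numerical performance.

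## 4 Conclusion

For tight frames of bounded redundancy and coherence $O(n^{-1/2})$, randomly placed coefficients can be separated at linear sparsity with an error proportional to the worst-case perturbation. The $\ell_q$-split program does not achieve this in general, but a short sequence of convex programs does.

We have not proved efficient constant amplification at linear sparsity when the values are chosen after the support. In that setting Theorem 2.2 leaves a factor $\log^2d$. The analysis model with coherent redundant frames is also not covered.

## Appendix A. Proof of Theorem 2.1

The notations $\lesssim$ and $O(\cdot)$ hide constants depending only on $K$. We take $c\le\min\{1/72,1/M\}$ and decrease it finitely many times. Note that $\sigma\le c$. Write $\lambda(T)=\#T/d$, and let $v_T$ be $v$ with its entries outside $T$ set to zero. Three facts are used repeatedly.

1) By (H1), $0\preceq G\preceq KI$, $\|H\|_{op}\le K$, $|H_{ij}|\le K/\sqrt d$, and $d_j\ge n\ge d/K$.

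2) *The layer inequality.* If $|g_l|_\infty\le a2^l$ and $\sum_l2^l|g_l|_1\le b$, then
$$\Big|\sum_lg_l\Big|_2^2\le2\sum_l\sum_{l'\le l}|g_{l'}|_\infty|g_l|_1\le4ab. \tag{A.1}$$
In particular, $|\bar t|_2\le8$ and $|t_{>j}|_2\le8$ for $t\in\mathcal T$.

3) The number of $u\in\mathbb Z^d$ with $\|u\|_1\le r\le d$ is at most $2^r\binom{d+r}r\le e^{3\Lambda_r}$. Also, $\Lambda_r\ge\log(ed)$.

Let $S=\operatorname{supp}x$, and for $k\in\mathbb Z$ let $S_k=\{i:2^{k-2}<|x_i|\le2^{k+2}\}$. Each element of $S$ lies in exactly four of the sets $S_k$.

**Lemma A.1.** *With probability at least $1-1/d$, the set $S$ and all sets $S_k$ are regular, and*

$$|H\Pi\psi_k(x)|_4\lesssim\sigma^{1/8}2^k\qquad\text{for all }k\in\mathbb Z. \tag{A.2}$$

*Proof.* Let $T$ be one of these sets. The number $\beta=\#T/n$ is deterministic, and $\mathbb P(U\subset T)\le\beta^{\#U}$ for every fixed set $U$. For an integer $N>8\beta\,\#J+7\Lambda_r$,

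$$\mathbb P(\#(T\cap J)\ge N)\le(e\beta\,\#J/N)^N\le e^{-7\Lambda_r}.$$

Each $u$ has at most $d$ nonempty level sets. By fact 3, $T$ therefore fails to be regular with probability at most $d^2(ed)^{-4}$. At most $4s+1$ of the sets under consideration are nonempty.

Next fix $k$ and put $\xi=2^{-k}\psi_k(x)\in[-1,1]^d$, so that $\Pi\xi=\xi-\mathbb E\xi$. The entries of independently permuted blocks are negatively associated [24]. In particular,
$$\mathbb E\prod_ie^{a_i\xi_i}\le\prod_i\mathbb Ee^{a_i\xi_i}$$
when all $a_i$ have the same sign. Split a general $a$ into its positive and negative parts. Cauchy–Schwarz and Hoeffding's lemma then give $\mathbb E\exp(a^*\Pi\xi)\le\exp(\|a\|_2^2)$.

For $u\in\{0,\pm1\}^d$ with $r$ nonzero entries, take $a$ proportional to $Hu$. This yields

$$\mathbb P\big(u^*H\Pi\xi>6K\sqrt{r\Lambda_r}\big)\le e^{-9\Lambda_r}.$$

Hence, except with probability $d(ed)^{-6}$, the $r$th largest entry of $H\Pi\xi$ in magnitude is at most $6K\sqrt{\log(ed/r)}$ for every $r$. In that case $|H\Pi\xi|_6\lesssim1$. We also have $|H\Pi\xi|_2\le K\sqrt\sigma$. The inequality $|\cdot|_4\le|\cdot|_2^{1/4}|\cdot|_6^{3/4}$ gives (A.2) for this $k$.

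At most $2s$ indices $k$ have $\psi_k(x)\ne0$, and they do not depend on the permutations. The total failure probability is less than $1/d$. □

The rest of the proof is deterministic. The next lemma combines Maurey's sampling method, in the spirit of [25], with the duality argument behind dense model theorems [26], [27]. Put $\phi(\alpha)=\sqrt\alpha\log(e^2/\alpha)$, which is increasing on $(0,1]$.

**Lemma A.2.** *Let $T$ be regular with $\beta=\#T/n\le1$. Let $w$ be supported in $T$, with $|w|_\infty\le1$ and $|w|_1\le\alpha$, where $0<\alpha\le1$. Then there is $g\in\mathbb R^d$ with*

$$|g|_\infty\le24\beta,\qquad|g|_1\le3\alpha,\qquad|H(w-g)|_\infty\lesssim\phi(\alpha).$$

*Proof.* Fix $\tau_*\ge e$ such that $8K^2\tau^{-2}\log\tau\le1$ for $\tau\ge\tau_*$. Let $|u|_1=1$ and $v=Hu$, and put $V_\tau=\{i:|v_i|>\tau\}$. We claim that for $\tau\ge\tau_*$,

$$\lambda(T\cap V_{3\tau})\le8\beta\,\lambda(V_\tau)+O(\tau^{-2}\log^2\tau). \tag{A.3}$$

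Since $|v|_\infty\le K\sqrt d$, we may assume $\tau\le K\sqrt d$. Put $r=\lceil4K^2d\,\tau^{-2}\log\tau\rceil$. Then

$$d\,\tau^{-2}\le r\le8K^2d\,\tau^{-2}\log\tau\le d .$$

Draw $r$ independent indices, choosing $i$ with probability $|u_i|/d$. Let $\tilde u$ be $d/r$ times the sum of the corresponding coordinate vectors, each carrying the sign of its entry in $u$. Each entry of $H\tilde u$ is an average of $r$ independent variables bounded by $K\sqrt d$, with mean $v_i$. Hoeffding's inequality gives

$$\mathbb P\big(|(H\tilde u)_i-v_i|>\tau\big)\le2\tau^{-2}.$$

For some realization, the set $X$ of indices with such a deviation has $\lambda(X)\le2\tau^{-2}$. The set $J=\{i:|(H\tilde u)_i|>2\tau\}$ is of the form in Definition 2.3. Moreover, $V_{3\tau}\subset J\cup X$ and $J\subset V_\tau\cup X$. Since $\Lambda_r/d\lesssim\tau^{-2}\log^2\tau$, regularity gives (A.3).

Put $a_1=\tau_*\log(e^2/\alpha)/\sqrt\alpha$. For every $a\ge0$,

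$$\begin{aligned}(w,v)&\le3(a+a_1)\alpha+3\int_{a+a_1}^\infty\lambda(T\cap V_{3\tau})\,d\tau\\&\le3a\alpha+\frac{24\beta}d\sum_i(|v_i|-a)_++O(\phi(\alpha)).\end{aligned}$$

Let $\mathcal G=\{g:|g|_\infty\le24\beta,\ |g|_1\le3\alpha\}$. By linear programming duality, the minimum over $a\ge0$ of the first two terms on the last line equals $\max_{g\in\mathcal G}(g,v)$. By homogeneity,

$$\max_{|u|_1\le1}\ \min_{g\in\mathcal G}\ (w-g,Hu)\lesssim\phi(\alpha).$$

The minimax theorem exchanges the maximum and the minimum, which proves the lemma. □

**Lemma A.3.** *Let $B$ in (3.1) be a sufficiently large constant. Let $T$ be regular with $\#T\le s$, and put $\beta=\#T/n$. Let $w$ be supported in $T$ with $|w|_2\le1$.*

*(a) If $|w|_\infty\le2^k$, there is $g$ with $|g|_2\le24\sqrt\beta\,|w|_2$ and $|H(w-g)|_\infty\lesssim2^k\sigma^{1/4}$.*

*(b) There is $t\in\mathcal T$ with $|w-\bar t|_2\lesssim\sqrt\sigma$.*

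*(c) For every $t\in\mathcal T$, $|(\bar t,Hw)|\lesssim\sigma^{1/8}$. Also, $|(w',Hw)|\lesssim\sigma^{1/8}$ whenever $|w'|_2\le1$ and $w'$ is supported in any regular set of size at most $s$.*

*Proof.* For $l\in\mathbb Z$, let $w_l$ retain the entries of $w$ with magnitude in $(2^{l-1},2^l]$. Then

$$\sum_l2^l|w_l|_1\le2|w|_2^2,\qquad\alpha_l:=2^{-l}|w_l|_1\le\min\{\sigma,\ 2\cdot4^{-l}\}.$$

Apply Lemma A.2 to each nonzero $2^{-l}w_l$ and rescale. We obtain $g_l$ with

$$|g_l|_\infty\le24\beta2^l,\qquad|g_l|_1\le3|w_l|_1,\qquad|H(w_l-g_l)|_\infty\lesssim2^l\phi(\alpha_l).$$

Set $g_l=0$ when $w_l=0$. The last bound is $O(2^l\sigma^{1/4})$ for every $l$, and it is $O(l)$ for $l\ge1$. By (A.1), every partial sum of the $g_l$ has $|\cdot|_2$ norm at most $24\sqrt\beta|w|_2$. Summing over $l\le k$ proves (a).

For (b), take $t_l=w_l-g_l$ for $1\le l\le L$. Higher layers vanish because $|w|_\infty\le\sqrt d$. Since $24\beta\le1$, the family $t$ satisfies (3.1) for a suitable $B=B(K)$. The layers with $l\le0$ have total norm at most $\sqrt\sigma$, and $\beta\le K\sigma$. This proves (b).

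For (c), let $t,t'\in\mathcal T$. In each term $(t_l,Ht'_{l'})$, move $H$ onto the vector with the smaller index and use the $|\cdot|_1$ bound on the other. This gives

$$|(\bar t,H\bar t')|\le32B\sum_{l\ge1}\min\{\sigma^{1/4},\,l2^{-l}\}\lesssim\sigma^{1/8}.$$

Both assertions now follow from (b), (A.1) and $\|H\|_{op}\le K$. □

*Proof of Theorem 2.1.* We work on the event of Lemma A.1.

**Step 1: Consequence of $\ell_1$ minimization.**

Split any $h\in\mathbb R^d$ into blocks $h^{(0)},h^{(1)},\dots$ of size $Ms$, in decreasing order of magnitude. Then $\sum_{j\ge1}\|h^{(j)}\|_2\le\|h\|_1/\sqrt{Ms}$. Apply the lower bound in (H2) to $h^{(0)}$ and the upper bound to the other blocks. We get

$$\|Dh\|_2\le\sqrt2\,\|ADh\|_2+3\sqrt K\,\|h\|_1/\sqrt{Ms}.$$

Since $\|Gh\|_2\le\sqrt K\|Dh\|_2$, it follows that

$$|Gh|_2\le\sqrt{2K/d}\,\|ADh\|_2+\frac{|h|_1}{16\sqrt\sigma}. \tag{A.4}$$

Apply Lemma A.2 to $w=\operatorname{sgn}(h_S)$ with $\alpha=\sigma$ and $\beta=\#S/n$. Then $|w-g|_2\le\sqrt\sigma+\sqrt{72\beta\sigma}\le2\sqrt\sigma$. Using $h=Gh-Hh$,

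$$\begin{aligned}|h_S|_1&=(g,h)+(w-g,Gh)-(H(w-g),h)\\&\le\big(24\beta+O(\phi(\sigma))\big)|h|_1+2\sqrt\sigma\,|Gh|_2 .\end{aligned}$$

For small $c$, the first coefficient is at most $1/8$. With (A.4), this gives

$$|h_S|_1\le\tfrac14|h|_1+2\sqrt{2K\sigma/d}\,\|ADh\|_2\qquad\text{for all }h. \tag{A.5}$$

Suppose $\|ADv-y\|_2\le\varepsilon$ and $h=v-x$. Then $\|ADh\|_2\le2\varepsilon$, so

$$|v|_1\ge|x|_1+|h|_1-2|h_S|_1\ge|x|_1+\tfrac12|h|_1-\zeta .$$

Taking $v=v^0$ shows that $x\in\mathcal K$. Since $|v^0|_1\le|x|_1$, every $v\in\mathcal K$ satisfies

$$|h|_1\le4\zeta=48\sqrt{K\sigma}\,\bar\varepsilon,\qquad|Gh|_2\le6\sqrt K\,\bar\varepsilon, \tag{A.6}$$

where the second bound follows from (A.4). In particular, $|v^0-x|_2\le4\zeta\sqrt d$.

Now consider an inner iteration that starts from $v\in\mathcal K$ with $|v-x|_2\le\Delta$ and $\Delta\ge C_0\bar\varepsilon$. Divide $v$ and $x$ by $\Delta$. Since $\Delta$ is a power of $2$, this only shifts the indices in Lemma A.1. By (A.6), we may therefore assume in Steps 2–4 that $\Delta=1$ and

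$$|h|_2\le1,\qquad|h|_1\le\sqrt\sigma,\qquad|Gh|_2\le\gamma/16. \tag{A.7}$$

**Step 2: The probes measure the error.**

We prove that

$$|\mathcal L_v(t)+(\bar t,h)|\le\gamma\qquad\text{for every }t\in\mathcal T. \tag{A.8}$$

Put $a_k=\psi_k(v)-\psi_k(x)$ and $\Omega=\{i:|h_i|>|x_i|/2\}$. Let $a_k'=(a_k)_\Omega$ and $a_k''=(a_k)_{\Omega^c}$. Then

$$\Pi\psi_k(v)=\Pi\psi_k(x)-(I-\Pi)a_k+a_k''+a_k' .$$

We estimate the contribution of each of the four terms to (3.2).

*The signal.* By (3.1), $|t_l|_{4/3}\le|t_l|_\infty^{1/4}|t_l|_1^{3/4}\lesssim2^{-l/2}$. Hölder's inequality and (A.2) bound this contribution by

$$O(\sigma^{1/8})\sum_{k\ge0}\sum_{l>4k}2^{k-l/2}=O(\sigma^{1/8}).$$

*The block means.* We have $\sum_k|\psi_k'|\le3$ almost everywhere, so $\sum_k|a_k|_1\le3|h|_1$. Also, $|(I-\Pi)a_k|_2\le K|a_k|_1$. This contribution is therefore $O(\sqrt\sigma)$.

*Small relative errors.* Outside $\Omega$ we have $|x_i|/2\le|v_i|\le3|x_i|/2$. Hence $a_k''$ is supported in $S_k$. Its entries are bounded by $2|h_i|$ and by $2^{k+1}$. With $\beta_k=\#S_k/n$,

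$$\sum_k|a_k''|_2^2\le16,\qquad\sum_k\beta_k\le4K\sigma .$$

Apply Lemma A.3(a) to $a_k''/2$ on the regular set $S_k$. Since $|t_{>4k}|_2\le8$ and $|t_{>4k}|_1\le8\cdot2^{-4k}$,

$$\sum_{k\ge0}|(t_{>4k},Ha_k'')|\lesssim\sum_{k\ge0}\sqrt{\beta_k}\,|a_k''|_2+\sigma^{1/4}\sum_{k\ge0}2^{-3k}\lesssim\sigma^{1/4}.$$

The last step is Cauchy–Schwarz. It is the reason that no factor depending on the dynamic range appears.

*Large relative errors.* On $\Omega$, both $|x_i|$ and $|v_i|$ are less than $3|h_i|$. Thus $a_k'$ is supported where $|h_i|>2^k/6$. Its entries are at most $2^{k+1}$ in magnitude, so (A.7) gives

$$|a_k'|_1\lesssim\min\{\sqrt\sigma,\,2^{-k}\}.$$

The terms with $l\le4k$, which are absent from (3.2), therefore satisfy

$$\sum_{k\ge0}\sum_{l\le4k}|(Ht_l,a_k')|\lesssim\sum_{k\ge0}k^2\min\{\sqrt\sigma,2^{-k}\}\lesssim\sigma^{1/4}.$$

After restoring them, the fourth contribution equals $(\bar t,H\sum_{k\ge0}a_k')+O(\sigma^{1/4})$.

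The function $\chi(a)=a-\sum_{k\ge0}\psi_k(a)$ is $1$-Lipschitz and bounded by $1/2$. Put $b=\chi(v)-\chi(x)$. Then $|b|_2^2\le|h|_1\le\sqrt\sigma$, and

$$\sum_{k\ge0}a_k'=h-h_{\Omega^c}-b_\Omega .$$

The vector $h_{\Omega^c}$ is supported in $S$. By Lemma A.3(c), the fourth contribution is thus $(\bar t,Hh)+O(\sigma^{1/8})$.

Adding the four contributions and using $Hh=Gh-h$, we obtain

$$|\mathcal L_v(t)+(\bar t,h)|\le8|Gh|_2+O(\sigma^{1/8}).$$

For small $c$, this proves (A.8).

**Step 3: Trimming an error that avoids the support.**

Suppose that $|h_S|_2\le4\gamma$. Put $F=(K+1)I-G=KI-H$, so that $F\succeq I$. Let $P_S$ be the coordinate projection onto $S$.

By Lemma A.3(c), $\|P_SHP_S\|_{op}\le1/2$ for small $c$. Hence

$$\|F^{1/2}P_SF^{1/2}\|_{op}=\|P_SFP_S\|_{op}\le K+\tfrac12,$$

which means that $P_S\in\mathcal P$. Let $P$ be the minimizer in step (c) of the algorithm, and put $u=(I-P)v$. Since $v=h$ outside $S$,

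$$|u|_2^2\le(v,(I-P)v)\le(v,(I-P_S)v)\le|h|_2^2 .$$

The identity $(K+1)F^{-1}=I+GF^{-1}$ and the constraint defining $\mathcal P$ give

$$(h,Ph)\le(1-\kappa)|h|_2^2+|Gh|_2 .$$

Again using $v=h$ outside $S$, we find

$$\begin{aligned}(u,h)&\ge(h,(I-P)h)-|h_S|_2^2-|u|_2|h_S|_2\\&\ge\kappa|h|_2^2-|Gh|_2-2|h_S|_2\ \ge\ \kappa|h|_2^2-9\gamma .\end{aligned}$$

Since $18\gamma\le\kappa/8$, it follows that

$$|h-\kappa u|_2^2\le(1-\kappa^2)|h|_2^2+\kappa^2/8. \tag{A.9}$$

**Step 4: Bounding the error.**

If the algorithm takes branch (b), then (A.8) gives $(\bar t,h)\le-\gamma$. As $|\bar t|_2\le8$, the update decreases $|h|_2^2$ by at least $\gamma^2/64$.

Otherwise, (A.8) and the symmetry of $\mathcal T$ give $|(\bar t,h)|\le3\gamma$ for every $t\in\mathcal T$. If $h_S\neq0$, apply Lemma A.3(b) to $w=h_S/|h_S|_2$. For small $c$,

$$|h_S|_2=(w,h)\le3\gamma+O(\sqrt\sigma)\le4\gamma .$$

Thus (A.9) applies to branch (c).

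Projection onto $\mathcal K$ does not increase the distance to $x\in\mathcal K$. In either branch, the new error $h^+$ therefore satisfies

$$|h^+|_2^2\le\max\{1/4,\ |h|_2^2-\gamma^2/64\}. \tag{A.10}$$

So (A.7) remains valid, and after $\lceil48/\gamma^2\rceil$ repetitions we have $|h|_2\le1/2$.

In the original units, the bound $|v-x|_2\le\Delta$ holds initially and survives each halving of $\Delta$. At termination $\Delta<C_0\bar\varepsilon$, so $\|\hat x-x\|_2\le C_0\varepsilon$. Initially $\Delta/\bar\varepsilon\lesssim\sqrt s$, so the algorithm solves $O(\log n)$ programs. If $\varepsilon=0$, then (A.6) gives $v^0=x$. □

## Appendix B. Proof of Theorem 2.2

*Proof.* The probability statement is contained in Lemma A.1.

**Step 1: Unions of regular sets.**

Let $h$ be supported in $S\cup S'$, and write $h=h_S+h_{S'\setminus S}$. Apply Lemma A.3(c) to the four terms of $(h,Hh)$. This gives

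$$|(h,Hh)|\lesssim\sigma^{1/8}|h|_2^2,$$

and the right side, including its constant, is at most $|h|_2^2/2$ for small $c$. This is the spectral bound. For $h=\hat x-x$, combine it with (H2) to obtain

$$\|h\|_2^2\le2\|Dh\|_2^2\le4\|ADh\|_2^2\le16\varepsilon^2 .$$

**Step 2: The algorithm without probes.**

Modify Algorithm 1 so that it always takes branch (c) and runs while

$$\Delta\ge C_1\big(1+\sqrt\sigma\log^2d\big)\bar\varepsilon,$$

where $C_1\ge C_0$ depends only on $K$. Steps 1 and 3 of Appendix A use only that $x$ is supported in a regular set $S$ of size at most $s$. It remains to verify the hypothesis $|h_S|_2\le4\gamma$ of Step 3, in units where $\Delta=1$.

Assume $h_S\ne0$, and apply Lemma A.3(b) to $h_S/|h_S|_2$. By (3.1), the resulting family satisfies $|H\bar t|_\infty\le BL^2$. Hence

$$|h_S|_2\le O(\sqrt\sigma)+(\bar t,Gh)-(H\bar t,h)\le O(\sqrt\sigma)+\gamma/2+BL^2|h|_1 .$$

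By (A.6), the last term is $O(1/C_1)$. The total is at most $4\gamma$ when $C_1$ is large and $c$ is small. Thus (A.9) and (A.10) hold at every iteration, and the stopping rule gives the stated bound. □

## Appendix C. Proof of Theorem 2.3

*Proof.*

**Step 1: The bases and the data error.**

Write $n=4^p$ and $k=\sqrt n$, and index the coordinates by $(a,b)\in\mathbb F_2^p\times\mathbb F_2^p$. The matrix

$$W_{(a,b),(a',b')}=n^{-1/2}(-1)^{a\cdot b'+b\cdot a'}$$

is symmetric and orthogonal. Fix $b_0\ne0$, and define

$$g(a,b)=k^{-1/2}\mathbf 1_{\{b=0\}},\qquad u(a,b)=n^{-1/2}(-1)^{a\cdot(b+b_0)} .$$

Direct summation shows that $g,u$ are orthonormal, $Wg=g$ and $Wu=u$.

Choose $\theta\in(0,\pi/2]$ with $\sin\theta=40q^{-1}\sqrt{k/s}$. Let $R$ be the rotation

$$R=I+(\cos\theta-1)(gg^*+uu^*)+\sin\theta\,(ug^*-gu^*).$$

Set $D_1=I$ and $D_2=RW=W+R-I$. The entries of $D_2$ are at most $5/\sqrt n\le8/\sqrt d$ in magnitude, so (H1) holds with $K=8$. Put

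$$\varepsilon=\sqrt k\sin\theta,\qquad z=\varepsilon u,\qquad v=\sqrt k\,(-g\cos\theta,\ g).$$

Then

$$Dv=z,\qquad\|v\|_q^q\le2k,\qquad\varepsilon\sqrt s=40k/q,\qquad D_2^*u=u\cos\theta+g\sin\theta .$$

With probability at least $1-1/d$, the support $S$ of $x$ is regular. In that case (A.5), with $A=I$, reads

$$\|h_S\|_1\le\tfrac14\|h\|_1+8\sqrt s\,\|Dh\|_2. \tag{C.1}$$

**Step 2: An accurate minimizer leaves $z$ in the residual.**

Let $h=\hat x-x$, and suppose that $\|h\|_2\le\sqrt k/8$. On $S$ we have $|\hat x_i|^q\ge1-|h_i|$. Outside $S$ we have $|\hat x_i|^q\ge|h_i|-h_i^2$. Since $x$ is feasible, $\|\hat x\|_q^q\le s$. Therefore

$$\|h\|_1\le2\|h_S\|_1+k/64 .$$

Together with (C.1) and $\|Dh\|_2\le2\varepsilon$, this gives $\|h\|_1\le65\sqrt s\,\varepsilon$. For $c'\le520^{-2}$,

$$u^*Dh\le\frac{\|h\|_1}{\sqrt n}+\|h\|_2\sin\theta\le\frac\varepsilon4 .$$

The residual $r=y-D\hat x$ thus satisfies $u^*r\ge3\varepsilon/4$ and $\|r\|_2\le\varepsilon$. Hence $\|r-z\|_2\le\varepsilon/\sqrt2$.

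**Step 3: A better feasible point.**

Let $\tau=\varepsilon/(8\sqrt s)\le1/8$ and $w=(1-\tau)\hat x+v$. Since $\|D\hat x\|_2\le2\sqrt s$,

$$\|y-Dw\|_2\le\|r-z\|_2+\tau\|D\hat x\|_2\le\varepsilon/\sqrt2+\varepsilon/4<\varepsilon .$$

Also, $\|\hat x\|_q^q\ge s-\|h_S\|_1\ge s/2$. Using $(1-\tau)^q\le1-q\tau$, we obtain

$$\|w\|_q^q\le\|\hat x\|_q^q-\frac{q\tau s}2+2k=\|\hat x\|_q^q-\frac k2 .$$

This contradicts the minimality of $\hat x$. Consequently

$$\|h\|_2>\frac{\sqrt k}8=\frac q{320}\sqrt{\frac sk}\,\varepsilon .\qquad\square$$

## References

[1] E. J. Candès, J. Romberg, and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Commun. Pure Appl. Math.*, vol. 59, 2006.

[2] D. L. Donoho, "Compressed sensing," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[3] E. J. Candès, Y. C. Eldar, D. Needell, and P. Randall, "Compressed sensing with coherent and redundant dictionaries," *Appl. Comput. Harmon. Anal.*, vol. 31, 2011.

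[4] D. L. Donoho and X. Huo, "Uncertainty principles and ideal atomic decomposition," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[5] D. L. Donoho and G. Kutyniok, "Microlocal analysis of the geometric separation problem," *Commun. Pure Appl. Math.*, vol. 66, 2013.

[6] J. Lin, S. Li, and Y. Shen, "Compressed data separation with redundant dictionaries," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[7] M. A. Herman and T. Strohmer, "General deviants: an analysis of perturbations in compressed sensing," *IEEE J. Sel. Topics Signal Process.*, vol. 4, 2010.

[8] A. Aldroubi, X. Chen, and A. M. Powell, "Perturbations of measurement matrices and dictionaries in compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 33, 2012.

[9] F. Zhang, J. Wang, Y. Wang, J. Huang, and W. Wang, "Perturbations of compressed data separation with redundant tight frames," *IEEE Access*, vol. 6, 2018.

[10] E. J. Candès and J. Romberg, "Quantitative robust uncertainty principles and optimally sparse decompositions," *Found. Comput. Math.*, vol. 6, 2006.

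[11] J. A. Tropp, "On the conditioning of random subdictionaries," *Appl. Comput. Harmon. Anal.*, vol. 25, 2008.

[12] G. Pope, A. Bracher, and C. Studer, "Probabilistic recovery guarantees for sparsely corrupted signals," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[13] E. J. Candès and Y. Plan, "Near-ideal model selection by $\ell_1$ minimization," *Ann. Statist.*, vol. 37, 2009.

[14] J. Bourgain and L. Tzafriri, "On a problem of Kadison and Singer," *J. Reine Angew. Math.*, vol. 420, 1991.

[15] J. A. Tropp, "On the linear independence of spikes and sines," *J. Fourier Anal. Appl.*, vol. 14, 2008.

[16] M. B. McCoy and J. A. Tropp, "Sharp recovery bounds for convex demixing, with applications," *Found. Comput. Math.*, vol. 14, 2014.

[17] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, "A linear sparsity guarantee on random supports for subsampled unitary matrices," arXiv:2612.01557.

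[18] "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

[19] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[20] B. Adcock, C. Boyer, and S. Brugiapaglia, "On oracle-type local recovery guarantees in compressed sensing," arXiv:1806.03789.

[21] E. J. Candès and Y. Plan, "A probabilistic and RIPless theory of compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[22] F. Krahmer and D. Stöger, "On the convex geometry of blind deconvolution and matrix completion," *Commun. Pure Appl. Math.*, vol. 74, 2021.

[23] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart, "Robust estimators in high dimensions without the computational intractability," *SIAM J. Comput.*, vol. 48, 2019.

[24] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.*, vol. 11, 1983.

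[25] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Commun. Pure Appl. Math.*, vol. 61, 2008.

[26] W. T. Gowers, "Decompositions, approximate structure, transference, and the Hahn–Banach theorem," *Bull. London Math. Soc.*, vol. 42, 2010.

[27] O. Reingold, L. Trevisan, M. Tulsiani, and S. Vadhan, "Dense subsets of pseudorandom sets," in *Proc. 49th IEEE FOCS*, 2008.
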